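# Rows Versus Columns in Tight Formulations for Planning with Start-Time and Period Dependent Costs

Claude

*Autonomous unpublished manuscript*

We study how compact a convex hull formulation can be for the single-activity planning model of Luedtke and Nemhauser when the variable cost depends on the operating period as well as the start period. Over $T$ periods, their extended formulation gives the convex hull with $O(T^2)$ rows and columns. We determine how far rows can be traded for columns. If $N$ columns are allowed, where $T^3\le N\le 2^{\gamma T}$ for an absolute constant $\gamma>0$, the number of rows needed in the worst case is $\Theta(T^2/\log N)$. Ordinary discounting comes close to the worst case. For any fixed discount factor below one, no fixed costs, and any strictly decreasing convex sequence of technology costs, every convex hull formulation of polynomial size has $\Omega(T^2/\log^2T)$ rows. We also treat small integer data. If the variable costs lie in $\{1,\dots,K\}$, with $2\le K\le\sqrt T$, and need not be monotone, the number of inequalities needed in the worst case is $\Theta(TK)$, which reaches $\Theta(T^{3/2})$. The lower bounds allow arbitrary auxiliary variables and arbitrary real coefficients, which may depend on the costs.

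*Subject classifications:* integer programming: theory, extended formulations; facilities/equipment planning: capacity expansion.

## 1. Introduction

We consider an activity that can be performed only after technology has been installed for it, and whose unit cost is determined by the period of installation. Luedtke and Nemhauser (2009) studied this structure in a model for the development of oil fields. A planning instance contains one copy of it for each node and arc of a supply network, so a formulation for a single activity should be both strong and small. Their extended formulation describes the convex hull, but has order $T^2$ rows and columns for a horizon of $T$ periods. Their compact formulations reach the convex hull through cutting planes.

In their concluding remarks, Luedtke and Nemhauser let the unit cost depend also on the period of operation, in particular so that costs can be discounted. For this model they report a hybrid formulation, from Luedtke (2007), with $O(T^2)$ columns and only $O(T)$ rows. The trade is attractive because the number of rows is the order of a simplex basis, whereas columns can be priced as needed. We ask whether a formulation of this shape can be *tight*, that is, as strong as the convex hull.

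The single-activity problem has a bilinear objective in which one group of variables lies in a simplex. Hulls of this kind have formulations of quadratic size by disjunctive programming (Balas 1998), and their projections are studied by Davarnia et al. (2017) and Khademnia and Davarnia (2023). Gupte et al. (2017) give small formulations for bilinear functions with special structure. We know of no published lower bound for the planning model.

Most lower bounds for formulations count inequalities and start from the factorization theorem of Yannakakis (1991). Results for polyhedra that do have polynomial formulations include the $\Theta(n\log n)$ bound of Goemans (2015) for the permutahedron and a recent near-cubic bound for spanning trees (arXiv:2612.14834). Fiorini et al. (2013) and Brugger (2019) describe the limits of the standard methods. The work closest to our question is that of Conforti et al. (2020), who bound the number of additional *variables* in formulations of polynomial size. For *rows*, the obvious method is to compare the number of basic solutions with the number of vertices. Our hull has at most $2^T$ vertices, so this method cannot rule out even $O(T)$ rows.

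Our main result is that the worst-case number of rows in a tight formulation with $N$ columns is $\Theta(T^2/\log N)$, for $T^3\le N\le 2^{\gamma T}$. The worst case uses very steep discounting. We lose only one more factor of $\log N$ for any fixed discount factor below one, when there are no fixed costs and the technology costs are strictly decreasing and convex. For such data, a tight formulation with $O(T)$ rows needs $2^{\Omega(\sqrt T)}$ columns, so no hybrid of the reported size is tight on long horizons. Our second result, proved by a different method, shows that superlinear size does not require exponentially small weights. With $K$ cost levels, $2\le K\le\sqrt T$, not necessarily monotone in the start period, the worst-case number of inequalities is $\Theta(TK)$.

Section 2 defines the problem, and §3 gives the formulations that attain our upper bounds. We prove the lower bounds on rows in §4 and treat small integer costs in §5. Section 6 discusses the scope of the results.

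## 2. Problem Definition

We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. Logarithms are to base 2, and $e_t$ is a unit vector.

Let $x_t$ be the activity level in period $t\in[T]$, scaled so that $0\le x_t\le1$. Starting in period $p$ incurs a fixed cost $f_p\ge0$ and a unit cost $c_{pt}\ge0$ in each period $t\ge p$. The choice $p=T+1$, with $f_{T+1}=0$, means that the activity never starts. Define

$$E_p=\Big\{(\mu,x)\in\mathbb R\times[0,1]^T:\ \mu\ge f_p+\sum_{t=p}^Tc_{pt}x_t,\ \ x_t=0\ \ \forall\, t<p\Big\},\qquad H=\operatorname{conv}\Big(\bigcup_{p=1}^{T+1}E_p\Big).$$

When $c_{pt}$ does not depend on $t$, $H$ is the set $\operatorname{conv}(E)$ of Luedtke and Nemhauser. It is a polyhedron of dimension $T+1$, generated by points of the sets $E_p$ with binary $x$ and by the ray along which $\mu$ increases.

A *tight formulation with $R$ rows and $N$ columns* consists of a polyhedron

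$$Q=\{w\in\mathbb R^N:\ Aw=b,\ \ \underline w\le w\le\overline w\},$$

where $A$ has $R$ rows, and an affine map $\pi$ with $\pi(Q)=H$. Bounds may be infinite and are not counted as rows. An inequality constraint is entered as a row with a slack column. We substitute out fixed variables, so that $\underline w_j<\overline w_j$ for all $j$. Necessarily $N\ge T+1$.

Let $\mathcal B$ be the set of finite bounds. Then $|\mathcal B|\le2N$ is the *number of inequalities* of the formulation. Its minimum over tight formulations is the extension complexity of $H$.

Tightness is a weak requirement, because only the cost and the activity levels have to be represented. The convex hull that retains the start variables $y_p$, with $\mu$ recording only the variable cost, is mapped onto $H$ by $(\mu,x,y)\mapsto(\mu+\sum_pf_py_p,\,x)$. Our lower bounds therefore apply to that hull too, and its definition does not involve the fixed costs.

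An affine function $\varphi$ is *supporting* if its minimum over $H$ is zero. We will use functions of the form

$$\varphi(\mu,x)=\mu+\Gamma-\sum_{t=1}^T\alpha_tx_t. \tag{1}$$

As in the proof of Theorem 8 of Luedtke and Nemhauser (2009), minimizing one coordinate at a time gives

$$\min_{E_p}\varphi=\Gamma+f_p-\sum_{t=p}^T(\alpha_t-c_{pt})^+. \tag{2}$$

## 3. Tight Formulations

The constructions in this section are routine uses of disjunctive programming (Balas 1998) and decomposition (Dantzig and Wolfe 1960). Both have nonnegative columns $y_1,\dots,y_{T+1}$, the row $\sum_sy_s=1$, and a nonnegative column $\xi$ for surplus cost.

### 3.1. Blocks of Periods

**Theorem 1.** *For all costs and every $k\in[T]$, there is a tight formulation with at most $T\lceil T/k\rceil+1$ rows and at most $T\lceil T/k\rceil2^k+T+2$ columns.*

**Proof.** Partition $[T]$ into $\lceil T/k\rceil$ blocks of at most $k$ periods. For each $s\in[T]$, block $B$, and set $X\subseteq B\cap\{s,\dots,T\}$, introduce a column $w_{sBX}\ge0$. Impose $\sum_Xw_{sBX}=y_s$ for every $s$ and $B$, and define $\pi$ by

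$$x_t=\sum_{s,B}\ \sum_{X\ni t}w_{sBX},\qquad \mu=\xi+\sum_sf_sy_s+\sum_{s,B,X}w_{sBX}\sum_{t\in X}c_{st}.$$

Every point of $E_p$ with binary $x$ is the image of a feasible solution, so $H\subseteq\pi(Q)$.

Conversely, take a feasible solution. For each $s$ with $y_s>0$, put $x^s_t=\sum_B\sum_{X\ni t}w_{sBX}/y_s$ and $\mu^s=\xi+f_s+\sum_{t\ge s}c_{st}x^s_t$, with $x^{T+1}=0$. Then $(\mu^s,x^s)\in E_s$ and $(\mu,x)=\sum_sy_s(\mu^s,x^s)\in H$. □

### 3.2. Few Cost Levels

**Theorem 2.** *If, for each $t$, the costs $c_{1t},\dots,c_{tt}$ take at most $K$ distinct values, there is a tight formulation with at most $2TK+T+2$ inequalities.*

**Proof.** For each $t$ and each such value $k$, write $Y_{tk}$ for the sum of $y_s$ over $s\le t$ with $c_{st}=k$. Introduce $w_{tk},w'_{tk}\ge0$ with $w_{tk}+w'_{tk}=Y_{tk}$. Set $x_t=\sum_kw_{tk}$ and $\mu=\xi+\sum_sf_sy_s+\sum_{t,k}kw_{tk}$. The proof of Theorem 1 applies with $x^s_t=w_{tk}/Y_{tk}$ for $t\ge s$, where $k=c_{st}$, and $x^s_t=0$ for $t<s$. □

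**Table 1.** Sizes of tight formulations for one activity.

| Formulation | Rows | Columns |
|---|---|---|
| Extended (Luedtke and Nemhauser) | $O(T^2)$ | $O(T^2)$ |
| Blocks of $k$ periods | $O(T^2/k)$ | $O(T^22^k/k)$ |
| A single block | $O(T)$ | $O(T2^T)$ |
| $K$ cost levels | $O(TK)$ | $O(TK)$ |

## 4. Lower Bounds on the Number of Rows

The argument has two parts. Reduced cost vectors lie in a space of dimension at most $R+T+1$. We deduce that, at some step in a sequence of about $T/2$ solutions, a set of $O(1+R/T)$ bounds accounts for a noticeable share of the slack. We then show that, under discounting, these bounds and the rough sizes of their slacks identify the solution. There are exponentially many solutions to identify, so $R$ must be large.

### 4.1. Concentrating the Slack on Few Bounds

Fix a tight formulation and let $D=R+T+1$. For each $v\in H$, choose a point of $Q$ that maps to $v$, and let $\sigma_r(v)\ge0$ be the slack of bound $r\in\mathcal B$ at that point. Equation (3) below is the factorization of Yannakakis (1991). The second assertion brings in the number of rows.

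**Lemma 1.** *One can assign to every supporting function $\varphi$ a vector $u(\varphi)\in\mathbb R_+^{\mathcal B}$ such that*

$$\varphi(v)=\sum_{r\in\mathcal B}\sigma_r(v)\,u_r(\varphi)\qquad\forall\,v\in H. \tag{3}$$

*Moreover, for each $v\in H$, the vectors $u(\varphi)$ with $\varphi(v)=0$ span a space of dimension at most $D$.*

**Proof.** The linear program $\min\{\varphi(\pi(w)):w\in Q\}$ has value zero. Let $u(\varphi)$ consist of the multipliers of the bounds in an optimal dual solution. Strong duality gives (3).

For $u\in\mathbb R^{\mathcal B}$, let $\rho(u)\in\mathbb R^N$ have as its $j$th entry the entry of $u$ for the lower bound on $w_j$ minus the entry for its upper bound. An absent bound contributes zero. By dual feasibility, $\rho(u(\varphi))$ lies in the span of the rows of $A$ and the $T+1$ rows of the linear part of $\pi$. This span has dimension at most $D$.

If $\varphi(v)=0$, then (3) places $u(\varphi)$ in the subspace $\{u:u_r=0\text{ whenever }\sigma_r(v)>0\}$. At most one bound of each variable has zero slack at the point chosen for $v$. Hence the linear map $\rho$ is injective on this subspace, and the assertion follows. □

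The next proof selects a basis of maximum volume. This device is used by Rothvoß (2013) for extended formulations, and such a basis is called a barycentric spanner by Awerbuch and Kleinberg (2008).

**Lemma 2.** *Let $v_1,\dots,v_m\in H$, with $m\ge2$. There are $s\in[m-1]$ and $J\subseteq\mathcal B$, with $|J|\le D/(m-1)$, such that every supporting function $\varphi$ that vanishes at $v_{s+1},\dots,v_m$ satisfies*

$$\sum_{r\in J}\sigma_r(v_s)\,u_r(\varphi)\ \ge\ \frac{\varphi(v_s)}{2N}. \tag{4}$$

**Proof.** For $0\le i\le m-1$, let $V_i$ be the span of the vectors $u(\varphi)$ for supporting functions that vanish at $v_{i+1},\dots,v_m$. Then $V_0\subseteq\dots\subseteq V_{m-1}$, and $\dim V_{m-1}\le D$ by Lemma 1. Choose $s\in[m-1]$ with $\dim V_s-\dim V_{s-1}\le D/(m-1)$.

For $r\in\mathcal B$, define a linear functional on $V_s$ by $\psi_r(u)=\sigma_r(v_s)u_r$. If $\varphi(v_s)=0$, every term of (3) at $v_s$ is zero. Thus each $\psi_r$ vanishes on $V_{s-1}$, and these functionals span a space of dimension at most $D/(m-1)$.

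Fix coordinates on that space. Among its bases of the form $\{\psi_j:j\in J\}$, choose one whose determinant has largest absolute value, taking $J=\emptyset$ if the space is zero. By Cramer's rule, each $\psi_r$ is a combination of this basis with coefficients in $[-1,1]$.

For $\varphi$ as in the statement, $u=u(\varphi)$ lies in $V_s$ and all $\psi_j(u)$ are nonnegative. Therefore $\psi_r(u)\le\sum_{j\in J}\psi_j(u)$ for every $r$. Summing over the at most $2N$ bounds and using (3) proves (4). □

### 4.2. Discounted Costs

Suppose now that

$$f=0,\qquad c_{st}=\delta^tc_s,\qquad 0<\delta<1,\qquad c_1>c_2>\dots>c_T\ge0. \tag{5}$$

We measure the regularity of the improvement in technology by

$$\kappa=\max_{s<T}\ \frac{c_s-c_T}{c_s-c_{s+1}}\ \ge\ 1.$$

If the sequence $c_s$ is convex, then $\kappa\le T$. This includes linear and geometric decline.

**Theorem 3.** *Let $T\ge4$, let the costs satisfy (5), and consider a tight formulation with $R$ rows and $N$ columns. Put*

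$$g=\Big\lceil\frac{\log(16\kappa N)}{\log(1/\delta)}\Big\rceil,\qquad L=\big\lceil\log(16N^2\delta^{-T})\big\rceil.$$

*Then*

$$R+T+1\ \ge\ \frac{(\lfloor T/2\rfloor-1)\,(\lfloor T/(2g)\rfloor-\log T)}{\log\big(2N(L+1)+1\big)}. \tag{6}$$

**Proof.** Let $m=\lfloor T/2\rfloor$ and $n=\lfloor T/(2g)\rfloor$. We may assume $n\ge1$. Put

$$I=\{m+g,m+2g,\dots,m+ng\}\subseteq[T].$$

Write $d_t=\delta^t$, $d(X)=\sum_{t\in X}d_t$, and $\varepsilon=\delta^g$. Because $\varepsilon\le1/(16\kappa N)$,

$$\sum_{t'\in I,\ t'>t}d_{t'}\le2\varepsilon d_t\quad\forall\,t\in I\cup\{m\},\qquad\text{and hence}\qquad\kappa\,d(I)\le d_m. \tag{7}$$

For $s\in[m]$ and $X\subseteq I$, let $v_{sX}\in E_s$ be the point whose activity vector is the incidence vector of $\{s\}\cup X$ and whose cost is $c_s(d_s+d(X))$.

*A family of supporting functions.* Given $\lambda\in\mathbb R^I$, let

$$G(s)=\sum_{t\in I}d_t(\lambda_t-c_s)^+\quad\forall\,s\in[T],\qquad\Gamma=G(T).$$

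Define $\varphi_\lambda$ by (1), with $\alpha_s=d_sc_s+\Gamma-G(s)$ for $s\in[m]$, $\alpha_t=d_t\lambda_t$ for $t\in I$, and $\alpha_t=0$ otherwise.

We have $0\le\Gamma-G(s)\le(c_s-c_T)d(I)$. For $2\le s\le m$, the last expression is at most $\kappa(c_{s-1}-c_s)d(I)$, which is at most $(c_{s-1}-c_s)d_s$ by (7). Thus $\alpha_s\le d_sc_p$ whenever $p<s\le m$.

For $p\le m$, the right-hand side of (2) is therefore $\Gamma-(\Gamma-G(p))-G(p)=0$. For $m<p\le T$, it is at least $\Gamma-G(p)\ge0$, and for $p=T+1$ it is $\Gamma\ge0$. So $\varphi_\lambda$ is supporting. Substitution gives

$$\varphi_\lambda(v_{sX})=G(s)+\sum_{t\in X}d_t(c_s-\lambda_t)=\sum_{t\in X}d_t(c_s-\lambda_t)^++\sum_{t\in I\setminus X}d_t(\lambda_t-c_s)^+. \tag{8}$$

*A short code for each set $X$.* We round the factorization and count, an approach that goes back to Rothvoß (2013). Here the rounding keeps only orders of magnitude.

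Let $\bar\sigma_{rs}=\max_{X\subseteq I}\sigma_r(v_{sX})$. The *level* of bound $r$ at $(s,X)$ is

$$\min\big\{L,\ \lfloor\log(\bar\sigma_{rs}/\sigma_r(v_{sX}))\rfloor\big\},$$

or $L$ if $\sigma_r(v_{sX})=0$. If $r$ has the same level at $(s,X)$ and $(s,X')$, then

$$\sigma_r(v_{sX})\le2\sigma_r(v_{sX'})+2^{-L}\bar\sigma_{rs}. \tag{9}$$

For each $X\subseteq I$, apply Lemma 2 to $v_{1X},\dots,v_{mX}$ to obtain $s$ and $J$. The *code* of $X$ consists of $s$, $J$, and the level at $(s,X)$ of each $r\in J$. There are at most $2N(L+1)$ pairs of a bound and a level, so the number of codes is at most

$$T\,\big(2N(L+1)+1\big)^{D/(m-1)}. \tag{10}$$

*Distinct sets have distinct codes.* Suppose that $X\ne X'$ have the same code, with first entries $s$ and $J$. Let $t$ be the earliest period in which they differ. By symmetry we may assume $t\in X\setminus X'$. Put $\Delta=c_s-c_{s+1}>0$, and let $\varphi=\varphi_\lambda$, where

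$$\lambda_t=c_{s+1},\qquad\lambda_{t'}=c_s\quad\forall\,t'\in X\setminus\{t\},\qquad\lambda_{t'}=c_m\quad\forall\,t'\in I\setminus X.$$

By (8), $\varphi$ vanishes at $v_{s+1,X},\dots,v_{mX}$. Also by (8), every $Y\subseteq I$ satisfies

$$\varphi(v_{sY})=\Delta\,d(Y\cap\{t\})+(c_s-c_m)\,d(Y\setminus X).$$

Now $c_s-c_m\le\kappa\Delta$, and all periods of $X'\setminus X$ are later than $t$. With (7), this gives

$$\varphi(v_{sX})=\Delta d_t,\qquad\varphi(v_{sX'})\le2\kappa\varepsilon\Delta d_t,\qquad\varphi(v_{sY})\le\Delta d_m\quad\forall\,Y\subseteq I.$$

The last inequality and (3) imply $\bar\sigma_{rs}u_r(\varphi)\le\Delta d_m$ for every $r$. Using (4), then (9), and then (3), we obtain

$$\frac{\Delta d_t}{2N}\le\sum_{r\in J}\sigma_r(v_{sX})u_r(\varphi)\le2\varphi(v_{sX'})+2N\,2^{-L}\Delta d_m.$$

Dividing by $\Delta d_t$ and using $d_m/d_t\le\delta^{-T}$ yields

$$\frac1{2N}\le4\kappa\varepsilon+2N\,2^{-L}\delta^{-T}\le\frac1{4N}+\frac1{8N},$$

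a contradiction. Hence (10) is at least $2^n$, and taking logarithms gives (6). □

### 4.3. The Trade-Off Between Rows and Columns

We first keep the discount factor fixed as the horizon grows.

**Theorem 4.** *Fix $\delta\in(0,1)$. If the costs satisfy (5) and the sequence $c_s$ is convex, then every tight formulation satisfies*

$$R+T+1=\Omega(T^2/\log^2N),$$

*with a constant that depends only on $\delta$. In particular, polynomially many columns require $\Omega(T^2/\log^2T)$ rows, and $O(T)$ rows require $2^{\Omega(\sqrt T)}$ columns.*

**Proof.** We may assume $T\ge4$. Because $\kappa\le T<N$, both $g$ and the denominator in (6) are $O(\log N)$. If $\lfloor T/(2g)\rfloor\ge2\log T$, the numerator in (6) is $\Omega(T^2/g)$, and the result follows. Otherwise $\log N=\Omega(T/\log T)$. Then $T^2/\log^2N=O(\log^2T)$, and the term $T+1$ alone gives the bound. □

With steeper discounting we can take $g=1$, and the lower bound meets Theorem 1. Let $R^*(T,N)$ be the least $R$ such that every instance with horizon $T$ has a tight formulation with at most $R$ rows and at most $N$ columns.

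**Theorem 5.** *For the instance $f=0$, $c_{st}=4^{-Tt}(T-s+1)$, every tight formulation satisfies*

$$R+T+1=\Omega(T^2/\log N).$$

*Moreover, there is an absolute constant $\gamma>0$ such that, for all sufficiently large $T$,*

$$R^*(T,N)=\Theta(T^2/\log N)\qquad\text{whenever }T^3\le N\le2^{\gamma T}.$$

**Proof.** We may assume that $T$ is large. The first assertion is trivial if $N>2^T$. Otherwise, apply Theorem 3 with $\delta=4^{-T}$ and $\kappa=T-1$. We have $16\kappa N\le4^T$, so $g=1$. Also $L=O(T^2)$, so the denominator in (6) is $O(\log N)$. This proves the first assertion.

If $\gamma\le1$ is small enough and $N\le2^{\gamma T}$, the term $T+1$ is at most half of this lower bound. Thus $R^*(T,N)=\Omega(T^2/\log N)$.

For the upper bound, use Theorem 1 with $k=\lfloor\log(N/(2T^2))\rfloor$. The range of $N$ gives $\frac13\log N-2\le k\le T$. The formulation has at most $N/2+T+2\le N$ columns and $O(T^2/\log N)$ rows. □

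For this instance, $O(T)$ rows require $2^{\Omega(T)}$ columns. Enumerating all operating patterns, as the single-block formulation does, is then optimal up to the constant in the exponent.

## 5. Small Integer Costs

The proof of Theorem 3 uses period weights that span an exponential range. We now show that small integer costs can also force superlinear size, and that Theorem 2 is optimal up to a constant factor for $K\le\sqrt T$. In this section we count inequalities rather than rows.

**Theorem 6.** *For all sufficiently large $T$ and every integer $K$ with $2\le K\le\sqrt T$, there is an instance with variable costs in $\{1,\dots,K\}$ and nonincreasing integer fixed costs at most $T^3$ for which every tight formulation has at least $\lfloor T/2\rfloor K/54$ inequalities.*

Throughout this section, let

$$n=\lfloor T/2\rfloor,\qquad I=\{n+1,\dots,2n\},\qquad Z=[2K]^I,\qquad\omega=\lfloor K/2\rfloor.$$

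We need a cost matrix in which many start periods cannot have similar costs in many operating periods. A random matrix has this property, as we verify in the appendix.

**Lemma 3.** *For $T$ and $K$ as in Theorem 6, there are costs $c_{st}\in[K]$, for $s\in[n]$ and $t\in I$, and an integer $q$ with $1\le q\le9n/K^2$, for which the following holds. Let $z\in Z$ and $C\subseteq I$, and let $P_t\subseteq[n]$, $t\in C$, be sets of size at least $q$ such that*

(i) *for each $t\in C$, the cost $c_{st}$ is the same for all $s\in P_t$, and*

(ii) *$z_{t'}-\omega<c_{st'}\le z_{t'}$ for all $s\in\bigcup_{t\in C}P_t$ and all $t'\in C$.*

*Then $\sum_{t\in C}|P_t|\le6n/K$.*

The proof of Theorem 6 uses the weighted form of the rectangle covering bound (Yannakakis 1991, Fiorini et al. 2013). We put weights on certain positive slacks and show that each bound can contribute to only a small part of the total weight.

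**Proof of Theorem 6.** Take the costs of Lemma 3, set all other variable costs to 1, and let $f_s=nK(n-s)^+$. For $s\in[n]$ and $X\subseteq I$, let $v_{sX}\in E_s$ be the point whose activity vector is the incidence vector of $\{s,\dots,n\}\cup X$ and whose cost is $f_s+(n-s+1)+\sum_{t\in X}c_{st}$.

*A family of supporting functions.* Given $\lambda\in\{0,\dots,2K\}^I$, put $\Gamma=2nK$ and, for $s\in[n]$,

$$G(s)=\sum_{t\in I}(\lambda_t-c_{st})^+,\qquad\beta_s=\Gamma+f_s-G(s).$$

Let $\beta_{n+1}=0$. We have $|G(s+1)-G(s)|\le nK$ for $s<n$, and $G(n)\le\Gamma$. Hence $\beta_1\ge\dots\ge\beta_{n+1}$.

Define $\varphi_\lambda$ by (1), with $\alpha_s=1+\beta_s-\beta_{s+1}$ for $s\in[n]$, $\alpha_t=\lambda_t$ for $t\in I$, and $\alpha_t=0$ otherwise. For $p\le n$, the right-hand side of (2) is $\Gamma+f_p-\beta_p-G(p)=0$. For $p>n$, it is at least $\Gamma-\sum_t\lambda_t\ge0$. Thus $\varphi_\lambda$ is supporting, and

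$$\varphi_\lambda(v_{sX})=G(s)+\sum_{t\in X}(c_{st}-\lambda_t)=\sum_{t\in X}(c_{st}-\lambda_t)^++\sum_{t\in I\setminus X}(\lambda_t-c_{st})^+.$$

This is zero exactly when $\lambda$ lies in the orthant

$$O_{sX}=\{\lambda:\ \lambda_t\ge c_{st}\ \ \forall\,t\in X,\quad\lambda_t\le c_{st}\ \ \forall\,t\in I\setminus X\}.$$

*The weights.* For $\nu\in Z$ and $s\in[n]$, let $\tau(s,\nu)$ be the number of $t\in I$ with $\nu_t=c_{st}$. Exactly $2^{\tau(s,\nu)}$ sets $X$ satisfy $\nu\in O_{sX}$.

A *test* is a quadruple $(\nu,s,X,t)$ with $\nu\in Z\cap O_{sX}$, $t\in X$, and $\nu_t=c_{st}$. Its weight is $2^{-\tau(s,\nu)}$. Each triple $(\nu,s,t)$ with $\nu_t=c_{st}$ accounts for weight $1/2$, so the total weight of all tests is

$$|Z|\,n^2/(4K). \tag{11}$$

In every test, $\nu-e_t\notin O_{sX}$. Given a tight formulation, (3) therefore provides a bound $r$ with $\sigma_r(v_{sX})>0$ and $u_r(\varphi_{\nu-e_t})>0$. We say that any such bound *serves* the test.

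*The weight served by one bound.* Fix $r\in\mathcal B$ and define

$$\mathcal A=\{(s,X):\sigma_r(v_{sX})>0\},\qquad\Lambda=\{\lambda\in\{0,\dots,2K\}^I:u_r(\varphi_\lambda)>0\}.$$

By (3),

$$O_{sX}\cap\Lambda=\emptyset\qquad\forall\,(s,X)\in\mathcal A. \tag{12}$$

For $\nu\in Z$, let

$$P(\nu)=\{s:\nu\in O_{sX}\text{ for some }(s,X)\in\mathcal A\},\qquad U(\nu)=\{t\in I:\nu-e_t\in\Lambda\}.$$

From (12) we obtain the implication

$$(s,X)\in\mathcal A,\quad\nu\in O_{sX},\quad t\in U(\nu)\quad\Longrightarrow\quad t\in X\ \text{ and }\ \nu_t=c_{st}. \tag{13}$$

Consider the tests served by $r$ that have a given first entry $\nu$. They have $s\in P(\nu)$ and $t\in U(\nu)$. For each such $s$, (13) leaves at most $2^{\tau(s,\nu)-|U(\nu)|}$ choices of $X$. Their weight is thus at most

$$|P(\nu)|\,|U(\nu)|\,2^{-|U(\nu)|}.$$

If $|P(\nu)|<q$, this is at most $q/2$. In any case it is at most $|P(\nu)||U(\nu)|/2$.

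Call a pair $(\nu,t)$ *crowded* if $|P(\nu)|\ge q$ and $t\in U(\nu)$. Let $W$ be the sum of $|P(\nu)|$ over all crowded pairs. The total weight served by $r$ is at most

$$(q|Z|+W)/2. \tag{14}$$

*Crowded pairs are rare.* If $(\nu,t)$ is crowded, then $\nu_t\le K$ by (13). So the $\omega$ points $\nu+je_t$, $0\le j<\omega$, lie in $Z$. Charge $|P(\nu)|$ to each of them. The total charge is $\omega W$.

Fix $z\in Z$. We claim that for each $t$, at most one crowded pair $(\nu,t)$ charges $z$. Suppose that $(\nu,t)$ and $(\nu',t)$ both do, with $\nu'_t<\nu_t$. Choose $(s,X)\in\mathcal A$ with $\nu'\in O_{sX}$. By (13), $t\in X$, so increasing coordinate $t$ of $\nu'$ keeps it in $O_{sX}$. In particular, $O_{sX}$ contains $\nu-e_t\in\Lambda$, contrary to (12).

Write the pairs that charge $z$ as $(z-j_te_t,\,t)$ for $t\in C$, and put $P_t=P(z-j_te_t)$. Each $P_t$ has size at least $q$, and condition (i) of Lemma 3 holds by (13).

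To check (ii), take $s\in P_t$ and $(s,X)\in\mathcal A$ with $z-j_te_t\in O_{sX}$. Since $t\in X$, we have $z\in O_{sX}$. For every $t'\in C$, the point $z-(j_{t'}+1)e_{t'}$ lies in $\Lambda$, and hence outside $O_{sX}$. Decreasing coordinate $t'$ of $z$ by $j_{t'}+1\le\omega$ thus leaves the orthant. This forces $t'\in X$ and $z_{t'}-\omega<c_{st'}\le z_{t'}$.

By Lemma 3, $z$ receives a charge of at most $6n/K$. Because $\omega\ge K/3$, it follows that $W\le18|Z|n/K^2$. With $q\le9n/K^2$, (14) shows that one bound serves weight at most $27|Z|n/(2K^2)$. Every test is served, so comparison with (11) gives $|\mathcal B|\ge nK/54$. □

## 6. Concluding Remarks

When costs depend on both the start period and the operating period, grouping the periods into blocks gives the best worst-case exchange of rows for columns, up to a constant factor, over the range in Theorem 5. For the discounted costs of Theorem 4, no tight formulation of polynomial size improves on the row count of the extended formulation by more than a factor of order $\log^2T$. This supports the use of cutting planes when a small basis is wanted.

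The substitution $x'_t=\delta^tx_t$ turns (5) into an undiscounted model with capacity $\delta^t$ in period $t$. The lower bounds of §4 therefore also hold for costs that depend only on the start period, if capacities decline geometrically.

Our bounds are asymptotic, and they concern exact descriptions of the single-activity hull. They do not exclude small formulations that are nearly tight, and they do not address undiscounted costs with a common capacity. The instances of Theorem 6 are obtained probabilistically, and their variable costs need not decrease with the start period.

Two questions remain. For a fixed discount factor, there is a gap of order $\log N$ between Theorems 1 and 4. For polynomially bounded integer costs, the worst-case number of inequalities lies between orders $T^{3/2}$ and $T^2$, and we do not know the correct exponent.

## Appendix

**Proof of Lemma 3.** Choose the $n^2$ costs independently and uniformly from $[K]$. A *window* is a set $\{a-\omega+1,\dots,a\}$ with $a\in[2K]$. A given cost lies in a given window with probability at most $1/2$.

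We use the Chernoff bound in the following form: a binomial variable with mean at most $y/6$ is at least $y$ with probability at most $2^{-y}$. Let $\ell_0=\lceil2\log T\rceil$ and $p=3\ell_0$, and note that $n/K\ge\sqrt T/3$. Each of the following events has probability tending to one as $T$ grows, uniformly in $K$.

(a) *For every $1\le\ell\le\ell_0$ and every choice of $\ell$ distinct periods in $I$, a value for the first, and windows for the others, at most $6n/(K\ell)$ start periods have costs that meet all $\ell$ conditions.*

For one choice, the count is binomial with mean at most $2^{1-\ell}n/K\le n/(K\ell)$. The failure probability is thus at most $2^{-2\sqrt T/\ell_0}$. There are at most $\ell_0(2nK)^{\ell_0}=2^{O(\log^2T)}$ choices.

(b) *For every choice of $\ell_0$ distinct periods in $I$ and a window for each, fewer than $p$ start periods have costs in all the windows.*

One start period qualifies with probability at most $T^{-2}$. So $p$ or more qualify with probability at most $n^pT^{-2p}\le T^{-3\ell_0}$. There are at most $(2nK)^{\ell_0}\le T^{2\ell_0}$ choices.

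(c) *Any three distinct start periods have a common cost in at most $6n/K^2+4\log T$ periods of $I$.*

For one triple, the count is binomial with mean $n/K^2$, so the failure probability is at most $T^{-4}$. There are at most $T^3$ triples.

Fix costs that satisfy (a)–(c). Let $q=p$ if $K<T^{1/4}$, and $q=3$ otherwise. For large $T$, we have $q\le9n/K^2$ in both cases.

Let $z$, $C$, and the sets $P_t$ be as in the lemma, with $C$ nonempty. If $|C|\le\ell_0$, then (a) gives $|P_t|\le6n/(K|C|)$ for each $t\in C$, as required.

Suppose that $|C|>\ell_0$. By (b), the union of the sets $P_t$ has fewer than $p$ elements. This is impossible if $q=p$, so $q=3$ and $K\ge T^{1/4}$. In each period $t\in C$, some three members of the union have a common cost. By (c), $|C|\le p^3(6n/K^2+4\log T)$, and therefore

$$\sum_{t\in C}|P_t|\le p^4\Big(\frac{6n}{K^2}+4\log T\Big)\le\frac{6n}{K}.$$

The last inequality holds for large $T$ because $p=O(\log T)$, $K\ge T^{1/4}$, and $n/K\ge\sqrt T/3$. □

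## References

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* **89** 3–44.

Brugger, M. 2019. Limitations of the hyperplane separation technique for bounding the extension complexity of polytopes. arXiv:1911.01541.

Conforti, M., M. Di Summa, Y. Faenza. 2020. Balas formulation for the union of polytopes is optimal. *Math. Programming* **180** 311–326.

Dantzig, G. B., P. Wolfe. 1960. Decomposition principle for linear programs. *Oper. Res.* **8** 101–111.

Davarnia, D., J.-P. P. Richard, M. Tawarmalani. 2017. Simultaneous convexification of bilinear functions over polytopes with application to network interdiction. *SIAM J. Optim.* **27** 1801–1833.

Fiorini, S., V. Kaibel, K. Pashkovich, D. O. Theis. 2013. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.* **313** 67–83.

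Goemans, M. X. 2015. Smallest compact formulation for the permutahedron. *Math. Programming* **153** 5–11.

Gupte, A., T. Kalinowski, F. Rigterink, H. Waterer. 2017. Extended formulations for convex hulls of graphs of bilinear functions. arXiv:1702.04813.

Khademnia, E., D. Davarnia. 2023. Convexification of bilinear terms over network polytopes. arXiv:2302.14151.

Luedtke, J. 2007. Integer programming approaches for some non-convex and stochastic optimization problems. Ph.D. thesis, Georgia Institute of Technology, Atlanta.

Luedtke, J., G. L. Nemhauser. 2009. Strategic planning with start-time dependent variable costs. *Oper. Res.* **57** 1250–1261.

*A near-cubic lower bound on the extension complexity of the spanning tree polytope.* 2026. Preprint, arXiv:2612.14834.

Rothvoß, T. 2013. Some 0/1 polytopes need exponential size extended formulations. *Math. Programming* **142** 255–268.

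Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
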